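\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\En}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nonparametric Bayesian inference for the point where monotonicity ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained smoothing spline of Scott, Shively and Walker tests for monotonicity through one parameter, the first time at which the derivative of the regression function reaches zero. This paper finds the large-sample posterior distribution of that time. When the scale of the prior is fixed, the posterior approaches a non-random Gumbel law, centered so early that equal-tailed credible intervals have coverage tending to zero. When the scale has its own prior, the posterior at a simple zero contracts at rate $n^{-1/5}$ and has a random, exponentially tilted first-passage law as its limit. The limiting coverage of a 95\% interval can then be any number between $0$ and $0.9999$. It depends on two explicit functionals of the true curve, and can be corrected. We also find the exact exponential rate at which the Bayes factor rejects strictly increasing functions such as $(x-1/2)^3$.
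\end{abstract}

\section{Introduction}

Bayesian methods are often used to locate the turning points of a regression function; see \citet{wheeler}, \citet{yoo}, \citet{yu} and \citet{li}. \citet{ssw} made such a point the basis of a test for monotonicity. They give a prior to the first zero $\xi$ of the derivative, model the derivative as a Wiener process conditioned to vanish first at $\xi$, and report $\pr(\xi>1\mid Y)$ as the probability that the function increases on $[0,1]$. They also use the posterior of $\xi$ to show where monotonicity fails. This raises a question that appears not to have been studied: does that posterior behave like the posterior of an ordinary scalar parameter, and do its credible intervals contain the true crossing time?

Our first contribution is the answer for a fixed prior scale. The posterior of $\xi$ is asymptotically Gumbel, with a location that does not depend on the data. The truth lies a distance of order $\log n$ posterior scale units to its right. The convergence holds for distribution functions, but in total variation the posterior is asymptotically singular to every non-random sequence of laws.

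Our second contribution concerns the hierarchical model, in which the scale has a prior. The data then select a bandwidth at which the noise in the derivative and its drift through zero have the same order. We obtain the limit of the posterior, the limiting coverage of credible intervals, and a recalibration that makes the coverage exact. The same analysis gives the rate, including its constant, at which the Bayes factor rejects an increasing function with a stationary point of inflection.

The closest earlier results are of two kinds. For local extrema, \citet{yoo} obtain contraction rates and inflated credible sets under B-spline priors. \citet{li} condition a Gaussian process to have a stationary point at an unknown location, and show that the posterior of the location is close to a normal mixture. Their kernel has eight continuous derivatives, which excludes the Wiener model, and their stationary point need not be the first. For testing, \citet{salomond} points out that Bayes factors can fail on the boundary between hypotheses, and both he and \citet{cgtest} enlarge the null hypothesis. Neither gives asymptotics for the Bayes factor considered here. Our recalibration follows an idea that \citet{cgcover} used for projection posteriors in isotonic regression. The proofs also draw on the equivalent kernel of \citet{silverman} and on the theory of high boundary crossings \citep{pickands,llr,husler}, which must here be applied conditionally on the data.

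\section{Constrained smoothing splines}

Let $y_i=f_0(x_i)+\sigma\epsilon_i$, where $x_i=i/n$, the $\epsilon_i$ are independent standard normal, and $\sigma$ is known. Write $Y=(y_1,\dots,y_n)$ and $g_0=f_0'$. We assume throughout that $f_0\in C^2[0,1]$, that
$$
a_0=g_0(0)>0,\qquad \xi_0=\min\{x:g_0(x)=0\}\in(0,1),
$$
and that $g_0$ is not identically zero on $[\xi_0,1]$. It need not change sign at $\xi_0$.

The prior $\Pi_\tau$ with scale $\tau$ sets $f(x)=f(0)+\int_0^xg$, with a flat prior on $f(0)$. The initial slope $a=g(0)$ and the crossing time $\xi$ are independent, with continuous positive densities $p_a$ and $p_\xi$ on $(0,\infty)$. Given these, $g$ on $[0,\xi]$ is the norm of a three-dimensional Brownian bridge of scale $\tau$ from $(a,0,0)$ to the origin. Afterwards it is a Wiener process of scale $\tau$. This is the law of a Wiener process from $a$ conditioned to vanish first at $\xi$. \citet{ssw} do not specify priors for $f(0)$ and $g(0)$, so these choices are ours.

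We assume that $p_a(a)/a$ and $s^{3/2}p_\xi(s)$ are bounded, which allows their default log-normal prior for $\xi$. The hierarchical prior $\Pi$ also gives $\tau$ an independent density with $\log p_\tau(\tau)=o(\tau^{-2})$ as $\tau\to0$, such as a gamma or half-Cauchy density.

Let $Q_\tau$ be the improper prior under which $f(0)$ and $a$ are flat on the real line and $g-a$ is a Wiener process of scale $\tau$. Its posterior is Gaussian, and its posterior mean is the cubic smoothing spline \citep{wahba78}. Under $Q_\tau$ we put $\xi=\inf\{x\ge0:g(x)\le0\}$.

\begin{proposition}\label{p:weight}
The density of $\Pi_\tau$ with respect to $Q_\tau$ is zero for $a\le0$, and otherwise is
\begin{equation}\label{e:w}
w_\tau(a,\xi)=\tau\,\omega(a,\xi)\exp\Big(\frac{a^2}{2\tau^2\xi}\Big),\qquad
\omega(a,s)=(2\pi)^{1/2}s^{3/2}p_\xi(s)\,p_a(a)/a .
\end{equation}
The function $\omega$ is bounded, continuous and positive.
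\end{proposition}

\begin{proof}
The two measures agree conditionally on $(a,\xi)$. Under $Q_\tau$ this pair has density $q_\tau(a,s)=a(2\pi\tau^2s^3)^{-1/2}\exp\{-a^2/(2\tau^2s)\}$ for $a>0$, and $w_\tau=p_ap_\xi/q_\tau$.
\end{proof}

We next describe the Gaussian posterior locally. Fix a reference scale $\tau_n$, either constant or proportional to $n^{-1/10}$, and put
$$
h=\{\sigma^2/(n\tau_n^2)\}^{1/4},\qquad r=\tau_n^2/\tau^2,\qquad I_n=[t_-,t_+]=[-\xi_0/h,(1-\xi_0)/h].
$$
Under $Q_\tau(\cdot\mid Y)$,
\begin{equation}\label{e:local}
g(\xi_0+ht)=g_0(\xi_0+ht)+\tau_nh^{1/2}\{Z_n(t)+W_n(t)\},\qquad t\in I_n .
\end{equation}
Here $Z_n$ is the rescaled error of the posterior mean, and $W_n$ is a centered Gaussian process whose law does not involve the data. Both depend on $r$.

Let $Z$ and $W$ be independent, centered, stationary Gaussian processes with respective spectral densities
$$
\frac{\lambda^2}{2\pi(1+\lambda^4)^2},\qquad \frac{\lambda^2}{2\pi(1+\lambda^4)} .
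$$
Their variances are $v/4$ and $v$, where $v=2^{-3/2}$. Below, $c$ and $C$ are positive constants that do not depend on $n$. When they bound a function of the data, they may be random.

\begin{proposition}\label{p:local}
The errors for all $n$ can be defined on one probability space with $Z$ so that the following hold for large $n$, outside a single null set, uniformly for $r$ in compact subsets of $(0,\infty)$.
\begin{enumerate}
\item[(a)] $\var\,W_n(t)\ge c$, $\var\{W_n(t)-W_n(s)\}\le C|t-s|$, and $|\mathrm{cov}\{W_n(s),W_n(t)\}|\le Ce^{-c|t-s|}$.
\item[(b)] $|Z_n(t)|\le C\log^{1/2}(2+|t|)$.
\item[(c)] If $r\to1$, then $Z_n\to Z$, and $W_n\to W$ in law, uniformly on compact sets.
\item[(d)] If $\tau=\tau_n$ is constant, then $Z_n-Z=O(h^{1/3})$ uniformly on $[t_-/2,t_+/2]$. There is a coupling of $W_n$ and $W$, independent of the data, with $W_n-W=O_P(h^{1/3})$ uniformly on this interval.
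\end{enumerate}
\end{proposition}

The proof is in Appendix A. We use the standard Gaussian inequalities of Anderson, Borell and Dudley, and the Cameron--Martin formula \citep{lifshits}. In particular, (a) gives
\begin{equation}\label{e:tail}
\pr\big(\sup\nolimits_J|W_n|>x\big)\le Ce^{-cx^2}
\end{equation}
for every interval $J\subset I_n$ of length at most one.

\section{Asymptotic properties of the crossing time}

\subsection{Models with a fixed scale}

We begin with fixed $\tau=\tau_n$, where the mechanism is easiest to see. Suppose that
\begin{equation}\label{e:order}
g_0(\xi_0-x)=bx^k\{1+O(x^\nu)\}\qquad(x\downarrow0)
\end{equation}
for some $b,\nu>0$ and $k\ge1$. An ordinary local maximum has $k=1$, and an ordinary stationary point of inflection has $k=2$.

Put $\bar v=5v/4$ and $\ell=\{\tau(\bar vh)^{1/2}/b\}^{1/k}$. With $\varphi$ the standard normal density, define $z>0$, $d_n$ and $s_n$ by
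$$
\ell z^{1/k-1}\varphi(z)=2k\bar vh,\qquad d_n=\ell z^{1/k},\qquad s_n=d_n/(kz^2).
$$
Then $z^2\sim(2-1/k)\log(1/h)$, $d_n\asymp(n^{-1/4}\log n)^{1/(2k)}$ and $s_n\asymp d_n/\log n$.

\begin{theorem}\label{t:fixed}
Let $\tau$ be fixed and assume \eqref{e:order}. Then, in probability,
\begin{equation}\label{e:gumbel}
\sup_x\big|\Pi_\tau(\xi>\xi_0-d_n+s_nx\mid Y)-\exp(-e^x)\big|\to0 .
\end{equation}
However, for every non-random sequence of probability measures $\mu_n$,
$$
\sup_S|\Pi_\tau(\xi\in S\mid Y)-\mu_n(S)|\to1
$$
in probability, where the supremum is over Borel sets.
\end{theorem}

\begin{proof}
We prove both statements for $Q_\tau(\cdot\mid Y)$. The first implies that $\xi\to\xi_0$ under this measure. Lemma \ref{l:merge} in Appendix B then shows that the two posteriors merge in total variation. In what follows, $\pr$ refers jointly to the data and the posterior draws.

The process $X=-(Z+W)/\bar v^{1/2}$ has unit variance. Its correlation is $1-|t|/(2\bar v)+o(|t|)$ at zero and decays exponentially. Put $\Lambda(u)=u\varphi(u)/(2\bar v)$. Pickands' theorems \citep[Chapter 12]{llr} state that, as $u\to\infty$,
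\begin{equation}\label{e:pick}
\pr\big(\max_{[0,1]}X>u\big)\sim\Lambda(u),\qquad
\pr\big(\max_{[0,L]}X\le u\big)\to e^{-\lambda}\quad\mbox{if }L\Lambda(u)\to\lambda .
\end{equation}
Our definitions give $L_n\Lambda(z)=1$, where $L_n=s_n/h$.

Define the barrier $\psi(t)=g_0(\xi_0+ht)/\{\tau(\bar vh)^{1/2}\}$. It exceeds $ch^{-1/2}$ on $[t_-,t_-/2]$. By Proposition \ref{p:local}(b) and \eqref{e:tail}, a zero of $g$ there has vanishing probability. On $[t_-/2,0]$, by part (d), $g$ first vanishes when $X+o_P(1/z)$ first reaches $\psi$.

Write $t(x)=(-d_n+s_nx)/h$. Uniformly for $|x|\le kz^2$,
$$
\psi\{t(x)\}=z\{1-x/(kz^2)\}^k+o(1/z)\ge z-\{x+o(1)\}/z,
$$
with equality for bounded $x$. To the left of $t(-kz^2)=-2d_n/h$ we have $\psi\ge1.9z$. A union bound over unit intervals shows that a zero before $t(-M)$ has probability at most
\begin{equation}\label{e:left}
Ce^{-M}+Ch^{-1}\Lambda(1.9z)+o(1)=Ce^{-M}+o(1).
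\end{equation}
Also, by \eqref{e:pick}, for fixed $x$ and $x'<x''$,
\begin{equation}\label{e:block}
\pr\Big[\max_{[t(x'),t(x'')]}X\le z-\{x+o(1)\}/z\Big]\to\exp\{-(x''-x')e^x\}.
\end{equation}

Now take two independent posterior draws. They give processes $X_1$ and $X_2$ that share $Z$ but have independent copies of $W$. Their cross-correlation decays exponentially and is at most $(v/4)/\bar v=1/5$ in absolute value. We claim that the events in \eqref{e:block}, for the two processes and finitely many disjoint closed intervals $[x',x'']$, are asymptotically independent.

Restrict each maximum to a grid of mesh $z^{-6}$. This changes it by $O_P(z^{-3}\log^{1/2}n)=o_P(1/z)$. For large $n$, all correlations $\rho_{ij}$ between grid variables belonging to different events satisfy $|\rho_{ij}|\le1/5$. By the normal comparison lemma \citep[Theorem 4.2.1]{llr}, replacing them by zero changes the joint probability by at most
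$$
C\sum_{i,j}|\rho_{ij}|\exp\{-z^2/(1+|\rho_{ij}|)\}\le CL_nz^{12}e^{-5z^2/6}.
$$
This tends to zero because $L_n\le Ce^{z^2/2}$, and the claim follows.

Bound the barrier above and below by step functions on $[t(-M),t(x)]$, leaving short gaps between the steps. By \eqref{e:block}, a crossing in the gaps has arbitrarily small probability. Refine the steps, and then let $M\to\infty$ using \eqref{e:left}. The probability that one draw has no zero before $t(x)$ tends to $\exp(-e^x)$, and the probability for both draws tends to its square. These are the first two moments of $Q_\tau(\xi>\xi_0-d_n+s_nx\mid Y)$. This proves \eqref{e:gumbel} for each $x$, and monotonicity gives uniformity.

Finally, put $T_n=(\xi-\xi_0)/h$. With probability tending to one, $T_n\in[-2d_n/h,0]$ and $-(Z+W)(T_n)=\{\bar v^{1/2}+o(1)\}z$. Since $\log(d_n/h)\sim z^2/2$, the maximum of $-W$ over this interval is at most $\{v^{1/2}+o_P(1)\}z$. Thus, for $c<\bar v^{1/2}-v^{1/2}$, the set
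$$
S_n=\{\xi_0+ht:\,-2d_n/h\le t\le0,\ Z(t)\le-cz\}
$$
has posterior mass tending to one. But $E\mu_n(S_n)\le\pr\{Z(0)\le-cz\}\to0$.
\end{proof}

Since $d_n/s_n\to\infty$, every equal-tailed credible interval for $\xi$ has coverage tending to zero. This happens although the prior undersmooths, which for linear functionals usually makes credible intervals conservative \citep{knapik}. Indeed, by Proposition \ref{p:local}(d) and Lemma \ref{l:merge}, the intervals for $g(\xi_0)$ are asymptotically twice as wide as nominal coverage requires.

\subsection{Hierarchical models}

Now let $\tau$ have a prior. Put $\En=\int_0^1(g_0')^2$ and
$$
\En_0=\En-\frac{a_0^2}{\xi_0}=\int_0^{\xi_0}\Big(g_0'+\frac{a_0}{\xi_0}\Big)^2+\int_{\xi_0}^1(g_0')^2>0 .
$$
The reference scale and the parameters of the limit are given by
\begin{equation}\label{e:const}
c_0=\frac{3v}{4\En_0},\quad h=\Big(\frac{c_0\sigma^2}{n}\Big)^{1/5},\quad\tau_n^2=\frac h{c_0},\quad
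\kappa=c_0^{1/2}|g_0'(\xi_0)|,\quad\theta=\frac{c_0a_0^2}{2\xi_0^2}.
\end{equation}
For $\kappa>0$ define a first-passage time and a random distribution function by
$$
T=\inf\{t\in\mathbb R:Z(t)+W(t)\le\kappa t\},\qquad
G(t\mid Z)=\frac{E(e^{-\theta T}1_{T\le t}\mid Z)}{E(e^{-\theta T}\mid Z)} .
$$

\begin{theorem}\label{t:hier}
Under the hierarchical prior, the posterior of $\tau/\tau_n$ concentrates at one in probability. If $g_0'(\xi_0)<0$, then on the probability space of Proposition \ref{p:local},
$$
\sup_t\big|\Pi(\xi\le\xi_0+ht\mid Y)-G(t\mid Z)\big|\to0
$$
in probability. If $g_0'(\xi_0)=0$, then $\Pi(\xi<\xi_0\mid Y)\to1$ in probability.
\end{theorem}

Let $H_{\kappa,\theta}$ be the distribution function of $G(0\mid Z)$, and let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{c:cover}
Suppose that $g_0'(\xi_0)<0$ and $0<\alpha<1$.
\begin{enumerate}
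\item[(a)] $H_{\kappa,\theta}$ is continuous, and the equal-tailed $1-\alpha$ credible interval for $\xi$ has coverage tending to $H_{\kappa,\theta}(1-\alpha/2)-H_{\kappa,\theta}(\alpha/2)$.
\item[(b)] As $f_0$ varies, this limit takes every value strictly between $0$ and $2\Phi\{2\Phi^{-1}(1-\alpha/2)\}-1$.
\item[(c)] If $\hat\kappa$ and $\hat\theta$ are consistent estimators, the interval
$$
\big\{x:\ \alpha/2\le H_{\hat\kappa,\hat\theta}\big(\Pi(\xi\le x\mid Y)\big)\le1-\alpha/2\big\}
$$
has length $O_P(n^{-1/5})$ and coverage tending to $1-\alpha$.
\end{enumerate}
\end{corollary}

For part (c), one may substitute into \eqref{e:const} any estimate of $f_0$ that is consistent in $C^2[0,1]$.

The proofs are in Appendix C. The reason that the two theorems differ is as follows. Across one bandwidth the true derivative changes by order $h$, while the noise in \eqref{e:local} has order $\tau h^{1/2}$. For fixed $\tau$ the noise dominates, and there are many nearly independent chances to cross early. The hierarchical model selects $\tau^2\asymp h$, so the two orders agree. Since $\tau\to0$, the weight \eqref{e:w} no longer washes out. It changes $\En$ to $\En_0$ and produces the tilt $e^{-\theta T}$.

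\section{Asymptotic properties of Bayes factors}

Let $B_{12}$ be the Bayes factor for monotonicity, that is, the posterior odds of $\xi>1$ divided by the prior odds. Theorems \ref{t:fixed} and \ref{t:hier} give $B_{12}\to0$ whether or not $g_0$ changes sign at $\xi_0$. For the hierarchical model we can say how quickly the evidence against a true monotone hypothesis grows.

\begin{theorem}\label{t:bf}
Suppose that $g_0(x)\ge c(x-\xi_0)^2$ on $[0,1]$, so that $f_0$ is strictly increasing. Put $\En_1=\En-\{a_0-g_0(1)\}_+^2$. Under the hierarchical prior,
$$
\Big(\frac{\sigma^2}{n}\Big)^{1/5}\log B_{12}\to-\frac52\Big(\frac{3v}4\Big)^{4/5}\big(\En_1^{1/5}-\En_0^{1/5}\big)<0
$$
in probability.
\end{theorem}

This does not contradict the consistency theorem of \citet{ssw}. That theorem assumes that the alternative prior gives exponentially small mass to a neighborhood of the monotone functions, and the prior they implement is not modified to meet this condition. Theorem \ref{t:bf} shows that the unmodified test is inconsistent even for strictly increasing cubics.

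\section{Examples}

For a concave parabola with its maximum at $\xi_0$, \eqref{e:const} gives
$$
\kappa^2=2\theta=\frac{3v}{4(1-\xi_0)} .
$$
The limiting coverage depends on neither the curvature nor the noise level. When $\xi_0=3/4$ we have $\kappa\approx1.03$ and $\theta\approx0.53$.

Now add to the parabola a large multiple of a smooth bump supported to the right of $\xi_0$. The function is unchanged up to and around its first turning point. But $\En_0$ becomes large and $\kappa$ small, and the proof of Corollary \ref{c:cover} shows that the limiting coverage approaches zero.

For $f_0(x)=(x-1/2)^3$ we have $\En_1=3$ and $\En_0=15/8$. The limit in Theorem \ref{t:bf} is approximately $-0.097$.

\section{Discussion}

A first crossing time is a statement about all earlier locations at once. Theorem \ref{t:fixed} shows that a posterior can be conservative pointwise and still place this time wrongly with near certainty. The effect comes from the roughness of the Wiener process, since the proof covers the ordinary smoothing-spline posterior too. A prior on the scale reduces the error at a simple zero to the order of the posterior spread, and Corollary \ref{c:cover} corrects what remains.

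The results are pointwise in $f_0$ and assume an equally spaced design with known variance. They do not cover the data-dependent hyperparameters, or the mass on $\xi<0$, used in the simulations of \citet{ssw}. We have not studied finite-sample accuracy. Gumbel approximations to Gaussian extremes are known to converge slowly.

\appendix

\section{Further detail on the Gaussian posterior}

This appendix proves Proposition \ref{p:local}. Put $\delta=1/(nh)$, $t_i=t_-+i\delta$, and
$$
u(t)=\frac{(f-f_0)(\xi_0+ht)}{\tau_nh^{3/2}},\qquad \beta(t)=\frac{h^{1/2}}{\tau_n}f_0''(\xi_0+ht).
$$
For both reference scales, $\delta\le h$ eventually and $\beta$ is bounded. The log likelihood ratio of $f$ to $f_0$ is $\zeta(u)-\delta\sum u(t_i)^2/2$, where $\zeta(u)=\delta^{1/2}\sum\epsilon_iu(t_i)$. The penalty $\tau^{-2}\int(f'')^2$ equals $r\int(u''+\beta)^2$. On the Sobolev space $H^2(I_n)$ define
$$
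A(u,\phi)=\delta\sum_{i=1}^nu(t_i)\phi(t_i)+r\int u''\phi'' .
$$
By Gaussian conjugacy, $u=u_1+u_2+V$ under $Q_\tau(\cdot\mid Y)$, where
$$
A(u_1,\phi)=\zeta(\phi),\qquad A(u_2,\phi)=-r\int\beta\phi''\qquad\mbox{for all }\phi,
$$
and $V$ is centered Gaussian with Cameron--Martin inner product $A$. Thus $Z_n=u_1'+u_2'$ and $W_n=V'$. For a linear functional $F$,
\begin{equation}\label{e:var}
\var\,F(V)=\sup_uF(u)^2/A(u,u).
\end{equation}
We have $|\delta\sum\psi(t_i)-\int\psi|\le\delta\int|\psi'|$ and $\int(u')^2\le C\int\{u^2+(u'')^2\}$. Hence
\begin{equation}\label{e:coerce}
A(u,u)=\{1+O(\delta)\}\int\{u^2+r(u'')^2\}\asymp\|u\|^2_{H^2(I_n)} .
\end{equation}

\paragraph{Exponential decay.}
Divide $I_n$ into cells $J$ with lengths in $[1,2]$ and endpoints among the $t_i$. Write $\|\cdot\|_J$ for the $H^2(J)$ norm and $d$ for distance. There is a $\gamma>0$ such that, if $|A(u,\phi)|\le\sum_JF_J\|\phi\|_J$ for all $\phi$, then
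\begin{equation}\label{e:decay}
\|u\|_{J_0}\le C\sum_Je^{-\gamma d(J,J_0)}F_J .
\end{equation}
To see this we use the weighting argument of \citet{combes}. Take $t_*\in J_0$ and put
$$
\chi(t)=\exp[-\gamma\{1+(t-t_*)^2\}^{1/2}],\qquad N^2=\int\chi^2\{u^2+(u')^2+(u'')^2\}.
$$
Since $|\chi'|+|\chi''|\le C\gamma\chi$, \eqref{e:coerce} gives, for small $\gamma$,
$$
A(u,\chi^2u)\ge A(\chi u,\chi u)-C\gamma N^2\ge cN^2 .
$$
The left side is at most $CN\sum_Je^{-\gamma d(J,J_0)}F_J$, and $\|u\|_{J_0}\le CN$. This proves \eqref{e:decay}.

\paragraph{The posterior mean.}
Let $B$ be a two-sided Brownian motion and set $\epsilon_i=\delta^{-1/2}\{B(t_i)-B(t_{i-1})\}$. Summation by parts shows that, for $u_1$, we may take $F_J$ to be a multiple of the oscillation of $B$ on $J$. Almost surely this is $O[\log^{1/2}\{2+d(J,0)\}]$. For $u_2$ we may take $F_J=C$. Therefore
\begin{equation}\label{e:mean}
\|u_1+u_2\|_J\le C\log^{1/2}\{2+d(J,0)\},
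\end{equation}
which gives (b).

For $t_*\in J$, write $\int\beta\phi''=\int\{\beta-\beta(t_*)\}\phi''+\beta(t_*)[\phi']_{t_-}^{t_+}$. Uniform continuity of $f_0''$ and \eqref{e:decay} give, uniformly in $J$,
\begin{equation}\label{e:bias}
\|u_2\|_J\le(h^{1/2}/\tau_n)\{o(1)+Ce^{-\gamma d(J,\partial I_n)}\}.
\end{equation}

Let $U$ be the convolution of $dB$ with the kernel whose Fourier transform is $1/(1+\lambda^4)$, and put $Z=U'$. Almost surely $U$ and its first three derivatives are $O\{\log^{1/2}(2+|t|)\}$, and $dU'''=dB-U\,dt$. Integration by parts gives
$$
\int_{I_n}(U\phi+U''\phi'')=\int_{I_n}\phi\,dB+[U''\phi'-U'''\phi]_{t_-}^{t_+}.
$$
Also, $|\zeta(\phi)-\int\phi\,dB|$ is at most $\int|\phi'|$ times the largest oscillation of $B$ over an interval $[t_{i-1},t_i]$. That oscillation is $O\{(\delta\log n)^{1/2}\}$ almost surely. Hence \eqref{e:decay} applies to $u_1-U$ with
$$
F_J=C(\delta\log n)^{1/2}+C|r-1|\log^{1/2}\{2+d(J,0)\},
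$$
plus $C\log^{1/2}n$ on the two end cells. With \eqref{e:bias}, this proves the statements about $Z_n$ in (c) and (d).

\paragraph{The posterior fluctuation.}
The first two bounds in (a) follow from \eqref{e:var} and \eqref{e:coerce}. The third is \eqref{e:decay} applied to the representer of $\phi\mapsto\phi'(t)$.

Let $V_\infty$ be the stationary process with squared Cameron--Martin norm $\int_{\mathbb R}\{u^2+(u'')^2\}$. Its derivative has the law of $W$, and both $V_\infty$ and $V_\infty'$ have variance $v$. Put $\rho=C(\delta+|r-1|)$. By \eqref{e:var} and \eqref{e:coerce}, the covariance of $V$ dominates that of $(1+\rho)^{-1/2}V_\infty$ on $I_n$. We may therefore write
$$
V=(1+\rho)^{-1/2}V_\infty+\tilde V,
$$
with $\tilde V$ an independent Gaussian process.

Suppose that $t$ is at distance $D\ge1$ from $\partial I_n$. Multiply $u$ by a cutoff that equals one near $t$, vanishes at distance $D$, and has first two derivatives $O(1/D)$. The product has squared norm on $\mathbb R$ at most $\{1+O(\rho+1/D)\}A(u,u)$. By \eqref{e:var},
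\begin{equation}\label{e:diag}
\var\,V(t)=v+O(\rho+1/D),\qquad\var\,V'(t)=v+O(\rho+1/D).
\end{equation}
This step uses only that $h$ and $\delta$ are small.

Thus $\var\,\tilde V'(t)=O(\rho+h)$ on $[t_-/2,t_+/2]$, and the increments of $\tilde V'$ satisfy the bound in (a). By Dudley's inequality, $\tilde V'\to0$ on compact sets when $r\to1$. When $r=1$, its supremum on $[t_-/2,t_+/2]$ is $O_P\{(h\log n)^{1/2}\}$. This completes (c) and (d). \qed

\section{Completion of the proof of Theorem \ref{t:fixed}}

From now on, $R$ is the likelihood ratio of $f$ to $f_0$, $m(\tau)=\int R\,dQ_\tau$, and $E_\tau$ is expectation under $Q_\tau(\cdot\mid Y)$.

\begin{lemma}\label{l:merge}
Let $\tau$ be fixed. If $Q_\tau(|\xi-\xi_0|>\varepsilon\mid Y)\to0$ in probability for every $\varepsilon>0$, then the total variation distance between $\Pi_\tau(\cdot\mid Y)$ and $Q_\tau(\cdot\mid Y)$ tends to zero in probability.
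\end{lemma}

\begin{proof}
Under $E_\tau$, $a$ is normal with mean $a_0+o(1)$ and variance $O(h)$. So $w_\tau1_{\xi>\xi_0/2}$ is bounded in $L^2$, and converges in $L^1$ to $w_\tau(a_0,\xi_0)>0$. It remains to show that $E_\tau(w_\tau;\xi\le\xi_0/2)\to0$.

Choose $\eta\sim h^{9/10}$ such that $2\eta$ is a design point. Proposition \ref{p:local}(b) and \eqref{e:tail} give $Q_\tau(\xi\le\xi_0/2\mid Y)\le e^{-c/h}$. By Cauchy--Schwarz,
$$
E_\tau(w_\tau;\eta\le\xi\le\xi_0/2)\le\exp(C/\eta-c/h)\to0 .
$$

For $\xi<\eta$, write $R=R_1R_2$, where $R_1$ uses the observations in $[0,2\eta]$ and $R_2$ the rest. Let $m^{(2)}$ and $E^{(2)}$ be the marginal likelihood and posterior expectation under $Q_\tau$ based on $R_2$. Averaging over the errors in $R_1$ turns $\int_{\xi<\eta}R\,d\Pi_\tau$ into $\int_{\xi<\eta}R_2\,d\Pi_\tau$. Under $\Pi_\tau$, given $\xi<\eta$, the variable $g(2\eta)$ is centered normal with variance in $[\tau^2\eta,2\tau^2\eta]$, and $g$ continues as a Wiener process. Hence
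$$
\int_{\xi<\eta}R_2\,d\Pi_\tau\le C\eta^{-1/2}m^{(2)}E^{(2)}\exp\{-g(2\eta)^2/(4\tau^2\eta)\}\le m^{(2)}e^{-c/\eta}.
$$
The last step uses \eqref{e:var}, \eqref{e:coerce} and \eqref{e:mean}, whose proofs apply equally to the design on $[2\eta,1]$.

Those bounds also give $E^{(2)}(f-f_0)^2(2\eta)=O(h^3\log n)$ and $E^{(2)}(g-g_0)^2(2\eta)=O(h\log n)$. Under $E^{(2)}$, the increments of $g$ backwards from $2\eta$ form an independent Wiener process. Thus $E^{(2)}(f-f_0)^2(x)=O(\eta^3)$ for $x\le2\eta$. The errors in $R_1$ are independent of the data used in $E^{(2)}$, so $E^{(2)}\log R_1=O_P(n\eta^4)=O_P(h^{-2/5})$. By Jensen's inequality,
$$
m(\tau)/m^{(2)}=E^{(2)}R_1\ge\exp\{-O_P(h^{-2/5})\}.
$$
Since $h^{-2/5}=o(1/\eta)$, Markov's inequality gives $E_\tau(w_\tau;\xi<\eta)=\int_{\xi<\eta}R\,d\Pi_\tau/m(\tau)\to0$ in probability.
\end{proof}

\section{Proofs for the hierarchical model}

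\subsection{Notation and preliminary lemmas}

Here $h$ and $\tau_n$ are as in \eqref{e:const}, so that $\tau^{-2}=rc_0/h$. The first lemma removes the regions where the weight \eqref{e:w} or the Gaussian approximation is not controlled.

\begin{lemma}\label{l:exclude}
Let $K>0$. For all sufficiently large $M$ there is an $\eta\in(0,\xi_0)$ such that, with probability tending to one, the integral of $R\,d\Pi$ outside
$$
S=\{M^{-1}\le\tau/\tau_n\le M,\ \xi\ge\eta\}
$$
is at most $e^{-K/h}$.
\end{lemma}

\begin{proof}
Integrating out $f(0)$ turns $R$ into the likelihood ratio $\bar R$ of the centered data, times an $O_P(1)$ factor free of $g$. The remaining prior is proper. If an event $D$ is determined by the centered data, then for any set $S'$ of parameters,
$$
E_{f_0}\Big(1_D\int_{S'}\bar R\,d\Pi\Big)=\int_{S'}\pr_f(D)\,d\Pi .
$$
For each of three sets $S'$, we find a $D$ with $\pr_{f_0}(D)\to1$ for which the right side is $O(e^{-2K/h})$. Markov's inequality then proves the lemma.

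\emph{Large $\tau$.} Split the design into blocks of $3j$ points, where $j=\lceil nh\rceil$. On each block form $(S_1-2S_2+S_3)/\{\sigma(6j)^{1/2}\}$, where $S_1,S_2,S_3$ are the sums of the responses over its thirds. Under $f_0$ these contrasts are independent and normal, with unit variance and bounded means. The signal part of a contrast is $\int\psi\,dg$, where $\psi$ is supported in the block and $\int\psi^2\asymp jh^3\asymp\tau_n^{-2}$.

Take $N\asymp1/h$ blocks in $[0,1/4]$ and $N$ in $[1/2,1]$. Let $D$ be the event that the sum of squared contrasts in each group is at most $C_1N$, with $C_1$ large. A normal vector in $\mathbb R^N$ with covariance at least $s^2I$ falls in a ball of radius $(C_1N)^{1/2}$ with probability at most $(C/s)^N$. So, given $(a,\xi,\tau)$ with $\xi\le1/2$, the second group shows that $D$ has probability at most $(C\tau_n/\tau)^N$.

If $\xi>1/2$, compare $g$ on $[0,1/4]$ with the one-dimensional Brownian bridge from $a$ at time zero to $0$ at time $\xi$. From the formula for $q_\tau$, the relative density is at most $\xi|g(1/4)|/\{a(\xi-1/4)\}\le2|g(1/4)|/a$. Under the bridge, for any $\psi$ supported in $[0,1/4]$,
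$$
\var\int\psi\,dg=\tau^2\Big\{\int\psi^2-\xi^{-1}\Big(\int\psi\Big)^2\Big\}\ge\frac{\tau^2}2\int\psi^2 .
$$
By Cauchy--Schwarz, $D$ has probability at most $2(1+\tau/a)(C\tau_n/\tau)^{N/2}$. The prior mean of $1/a$ is finite. Hence the region $\tau>M\tau_n$ contributes at most $C(C/M)^{N/2}$, which suffices for large $M$.

\emph{Small $\tau$.} The least-squares slope $\hat g_J$ over a fixed interval $J$ is an average of $g$ over $J$ with non-negative weights, plus a normal error of variance $O(1/n)$. By our assumptions, $g_0$ either takes a negative value or fails to be non-increasing. So for some $\varepsilon>0$ we can take $D=\{\hat g_J<-3\varepsilon\}$, or $D=\{\hat g_{J'}-\hat g_J>3\varepsilon\}$ with $J$ to the left of $J'$.

If $g$ is uniformly within $\varepsilon$ of $a(1-x/\xi)_+$ on $[0,1]$, then $\pr_f(D)\le e^{-cn}$. By the bridge representation, this closeness fails with prior probability at most $Ce^{-c/\tau^2}$, uniformly in $(a,\xi)$. For $\tau<\tau_n/M$ that is at most $Ce^{-cM^2/h}$.

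\emph{Small $\xi$.} Fix $M$ and take $D=\{\hat g_{[\eta,2\eta]}>a_0/2\}$ with $\eta$ small. If $g\le a_0/4$ on $[\eta,2\eta]$, then $\pr_f(D)\le e^{-cn}$. Given $\xi<\eta$ and $\tau\le M\tau_n$, this bound on $g$ fails with prior probability at most $2\exp\{-c_0a_0^2/(64M^2\eta h)\}$. This suffices for small $\eta$.
\end{proof}

The next lemma is a form of the known marginal-likelihood expansion for smoothing splines \citep{wahba85,kriv}. We include a proof in the form needed here.

\begin{lemma}\label{l:marg}
Uniformly for $r$ in compact subsets of $(0,\infty)$, in probability,
$$
h\log m(\tau)\to-\Psi(r,\En),\qquad\mbox{where}\quad\Psi(r,e)=\tfrac12c_0er+\tfrac32vr^{-1/4}.
$$
\end{lemma}

\begin{proof}
Project $Y/\sigma$ on the orthogonal complement of the linear functions, and diagonalize the prior covariance there. Let $\tau^2\lambda_j$ be its eigenvalues, and let $\mu_j$ and $e_j$ be the coordinates of the signal and the noise. Put $\pi_j=\tau^2\lambda_j/(1+\tau^2\lambda_j)$. Then
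$$
2\log m(\tau)=\sum\log(1-\pi_j)+\sum\{e_j^2-(1-\pi_j)(\mu_j+e_j)^2\}+O_P(\log n),
$$
with a remainder free of $\tau$. Both sums are monotone in $\tau$, so it is enough to find their limits for fixed $r$.

Write $h_\tau=\{\sigma^2/(n\tau^2)\}^{1/4}=hr^{1/4}$. Applying \eqref{e:diag} with $\tau$ as its own reference scale gives
$$
2+\sum\pi_j=\sigma^{-2}\sum_i\var\{f(x_i)\mid Y\}\sim v/h_\tau
$$
whenever $n\tau^2\to\infty$ and $\tau=O(\tau_n)$. For every $\tau$ we also have $\sum\pi_j\le Cn\tau^2$. The derivative of $-\sum\log(1-\pi_j)$ in $\tau$ is $2\tau^{-1}\sum\pi_j$. Integrating gives $\sum\log(1-\pi_j)\sim-4v/h_\tau$. By Chebyshev's inequality, $\sum\pi_je_j^2=\{v+o_P(1)\}/h_\tau$.

The sum $\sum(1-\pi_j)\mu_j^2$ is the minimum of the penalized least-squares criterion for noiseless data. It equals $r\int\beta^2+r\int\beta u_2''$, which by \eqref{e:bias} is $\En/\tau^2+o(1/h)$. The cross term $\sum(1-\pi_j)\mu_je_j$ has variance $O(1/h)$. Adding these terms proves the lemma.
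\end{proof}

\subsection{Proof of Theorem \ref{t:hier}}

\paragraph{The scale.}
Take $K>15v/8$ and the set $S$ of Lemma \ref{l:exclude}. Estimates in this paragraph are uniform over its range of $\tau$. Since $\tau_nh^{1/2}\asymp h$, Proposition \ref{p:local} and \eqref{e:tail} give, for each $\varepsilon>0$,
\begin{equation}\label{e:super}
Q_\tau\big(\sup\nolimits_{[0,1]}|g-g_0|>\varepsilon\mid Y\big)\le e^{-c/h^2},\qquad E_\tau(w_\tau^2;\xi\ge\eta)\le e^{C/h}.
\end{equation}
So only paths with $\sup|g-g_0|\le\varepsilon$ matter on the exponential scale $1/h$. On these paths $|a-a_0|\le\varepsilon$ and $\xi\ge\xi_0-\varepsilon'$, where $\varepsilon'\to0$ with $\varepsilon$. The event $g(\xi_0)<0$ implies $\xi\le\xi_0$, and by Proposition \ref{p:local}(a,b) its probability under $Q_\tau(\cdot\mid Y)$ is bounded away from zero. It follows from \eqref{e:w} that
\begin{equation}\label{e:gain}
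\tau^2\log E_\tau(w_\tau;\xi\ge\eta)\to\frac{a_0^2}{2\xi_0},\qquad
\tau^2\log E_\tau(w_\tau;\eta\le\xi\le1)\to\frac{a_0^2}{2\xi_0}.
\end{equation}
By Lemma \ref{l:marg}, the unnormalized posterior density of $\tau$ on $S$ is therefore
$$
p_\tau(\tau)\,m(\tau)\,E_\tau(w_\tau;\xi\ge\eta)=\exp[-\{\Psi(r,\En_0)+o_P(1)\}/h].
$$
The function $\Psi(r,\En_0)=3vr/8+3vr^{-1/4}/2$ has its unique minimum, $15v/8$, at $r=1$. Hence the posterior concentrates on $\{|r-1|\le\varepsilon_n,\ \xi\ge\eta\}$ for some non-random $\varepsilon_n\to0$.

\paragraph{A simple zero.}
Suppose that $g_0'(\xi_0)<0$. Fix an outcome outside the null set of Proposition \ref{p:local}. It suffices to find the limiting posterior law of $T_n=(\xi-\xi_0)/h$, given $\tau$ and $\xi\ge\eta$, along an arbitrary sequence $r\to1$.

The drift $g_0(\xi_0+ht)/(\tau_nh^{1/2})$ converges to $-\kappa t$ on compact sets, and is at least $c|t|$ on $[t_-,0]$. By Proposition \ref{p:local}(b) and \eqref{e:tail},
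\begin{equation}\label{e:Ttail}
Q_\tau(T_n<-x\mid Y)\le Ce^{-cx^2}\qquad(x>0).
\end{equation}
The same bound holds for $T$ given $Z$. Also $T<\infty$, because $Z+W$ grows sublinearly.

Apart from the event $T_n<-L$, the event $T_n\le t$ says that the minimum over $[-L,t]$ of the drift plus $Z_n+W_n$ is non-positive. The limit of this minimum has no atoms given $Z$. Indeed, the Cameron--Martin space of $W$ contains a function equal to one on $[-L,t]$, so on this interval $W$ is the sum of a normal variable and an independent process. Proposition \ref{p:local}(c) now shows that $T_n$ converges in law under $Q_\tau(\cdot\mid Y)$ to $T$ given $Z$. That law is continuous, since $T=t$ determines $W(t)$. By the covariance bound in part (a), $T_n$ is asymptotically independent of $W_-=W_n(t_-)$.

Let $\hat a=E_\tau(a)$. Then $\hat a\to a_0$ and $a-\hat a=c_0^{-1/2}hW_-$. The exponent in \eqref{e:w} can be written as
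\begin{equation}\label{e:split}
\frac{a^2}{2\tau^2\xi}=\frac{\hat a^2}{2\tau^2\xi_0}
+\Big(\frac{rc_0^{1/2}\hat a}{\xi_0}W_-+\frac{rh}{2\xi_0}W_-^2\Big)-\frac{rc_0a^2}{2\xi\xi_0}T_n .
\end{equation}
The first term cancels on normalizing. The last is $-\theta T_n+o_P(1)$. On $\xi\ge\eta$ it is at most $C\max(-T_n,0)+ChW_-^2$, because $-T_n\le\xi_0/h$. By \eqref{e:Ttail}, the exponential of the last two terms is bounded in $L^2$ on this event.

Finally, $\omega(a,\xi)$ is bounded and converges in probability to $\omega(a_0,\xi_0)>0$. Pass to a subsequence along which $\var\,W_-$ converges. The factor involving $W_-$ is independent of $T$ in the limit, so it too cancels on normalizing. What remains is the law of $T$ tilted by $e^{-\theta T}$. Convergence is uniform in $t$ because $G(\cdot\mid Z)$ is continuous.

\paragraph{A degenerate zero.}
If $g_0'(\xi_0)=0$, the drift tends to zero on compact sets. Hence, almost surely,
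$$
\limsup Q_\tau(T_n\ge0\mid Y)\le\pr\{Z+W\ge0\mbox{ on }(-\infty,0]\mid Z\}=0
$$
by ergodicity. With \eqref{e:super}, this gives $(a,\xi)\to(a_0,\xi_0)$. The last term of \eqref{e:split} is non-positive when $T_n\ge0$ and positive otherwise. The exponential of the middle term and its reciprocal are bounded in $L^2$. So the weighted probability of $T_n\ge0$ also tends to zero. \qed

\subsection{Proof of Corollary \ref{c:cover}}

Since $e^{-\theta T}$ decreases in $T$,
\begin{equation}\label{e:dom}
1-G(0\mid Z)\le\pr(T>0\mid Z).
\end{equation}
Let $\mathcal D$ be the set of derivatives of smooth, compactly supported functions. Shifting $Z$ or $W$ by a member of $\mathcal D$ gives an equivalent law. For large $L$ we have $\pr(T>-L\mid Z)>0$. Shift $W$ by a large multiple of a member of $\mathcal D$ that is non-negative on $(-\infty,0]$ and positive on $[-L,0]$. This shows that $\pr(T>0\mid Z)>0$, so $G(0\mid Z)<1$.

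Now take a non-zero $\psi\in\mathcal D$ supported in $[-2,-1]$. Moving the shift from $Z$ to $W$ and using the Cameron--Martin formula shows that $s\mapsto G(0\mid Z+s\psi)$ is real-analytic. Since $\psi$ takes negative values, \eqref{e:dom} shows that this function tends to one as $s\to\infty$. It is therefore non-constant, and takes each value at most countably often. By Fubini's theorem and the equivalence of the shifted laws of $Z$, the variable $G(0\mid Z)$ has no atoms. The credible interval covers $\xi_0$ exactly when $\alpha/2\le\Pi(\xi\le\xi_0\mid Y)\le1-\alpha/2$, so Theorem \ref{t:hier} gives (a).

The argument following \eqref{e:Ttail} also shows that $G(0\mid Z)$ is almost surely continuous in $(\kappa,\theta)$. Hence $H_{\kappa,\theta}$ is continuous in $(\kappa,\theta)$ in the uniform norm, and $H_{\hat\kappa,\hat\theta}\{\Pi(\xi\le\xi_0\mid Y)\}$ is asymptotically uniform. The interval in (c) uses posterior quantiles whose levels stay away from zero and one, so its length is $O_P(h)$. This proves (c).

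As $\kappa\to0$, ergodicity gives $\pr(T>0)\to0$. By \eqref{e:dom}, the limiting coverage then tends to zero, uniformly in $\theta$. As $\kappa\to\infty$ with $\theta$ fixed, $T\to0$ and $\kappa T\to Z(0)+W(0)$, while $\max(-T,0)$ decreases. Dominated convergence gives $G(0\mid Z)\to\Phi\{-Z(0)/v^{1/2}\}$. Since $\var\,Z(0)=v/4$, the limiting coverage tends to the upper endpoint in (b).

By continuity, it remains to show that every $(\kappa,\theta)\in(0,\infty)^2$ occurs. Take $\xi_0=1/2$ and $a_0=(\theta/2)^{1/2}$. Modify $a_0(1-2x)_+$ near $1/2$ to obtain a $C^1$ function $g_0$ whose first zero is $1/2$, with slope $-\kappa$ there and $\En_0<3v/4$. Then add a bump in $(3/4,1)$ to make $\En_0=3v/4$, so that $c_0=1$. \qed

\subsection{Proof of Theorem \ref{t:bf}}

We first show that, uniformly for $r$ in compact sets,
\begin{equation}\label{e:persist}
Q_\tau(\xi>1\mid Y)\ge e^{-o(1/h)}.
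\end{equation}
The rescaled drift is at least $c_1ht^2$. Put $l=h^{-2/5}$ and $L=h^{-11/20}$. Let $\chi$ be a smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. In the notation of Appendix A, define
$$
\phi(t)=-\chi(t/L)(u_1+u_2)(t)+2\varepsilon t\chi(t/l),\qquad\varepsilon=c_2hl^2=c_2h^{1/5}.
$$
By \eqref{e:mean}, $A(\phi,\phi)=O(L\log n+\varepsilon^2l^3)=o(1/h)$. If $c_2$ is small, the drift plus $Z_n+\phi'$ is at least $2\varepsilon$ on $[-L,L]$, and at least $ch^{-1/10}$ elsewhere. Thus $\xi>1$ whenever $V-\phi$ lies in the symmetric convex set
$$
\mathcal S=\{u:\ |u'|\le\varepsilon\mbox{ on }[-L,L]\}\cap\{u:\ |u'|\le\log n\mbox{ on }I_n\}.
$$
By the Cameron--Martin formula and symmetry, this has probability at least $e^{-A(\phi,\phi)/2}\,\pr(V\in\mathcal S)$.

Symmetric convex sets are non-negatively correlated under a centered Gaussian law \citep{royen}, so we may treat the two sets separately. The second has probability tending to one by \eqref{e:tail}. For the first, note that $A(u,u)\ge c\{u'(-L)^2+\int_{-L}^L(u'')^2\}$. By \eqref{e:var}, the covariance of $W_n$ on $[-L,L]$ is dominated by that of a multiple of Brownian motion with a standard normal starting value. Anderson's inequality and the Brownian small-ball bound give probability at least
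$$
c\varepsilon\exp(-CL/\varepsilon^2)\ge\exp(-Ch^{-19/20}).
$$
This proves \eqref{e:persist}.

Given a positive path on $[0,1]$ with $g(0)=a$ and $g(1)=a'$, the expected weight is
\begin{align*}
\bar w&=\int_1^\infty w_\tau(a,s)\,q_\tau(a',s-1)\,ds\\
&=\frac{a'p_a(a)}a\int_1^\infty p_\xi(s)\Big(\frac s{s-1}\Big)^{3/2}\exp\Big\{\frac1{2\tau^2}\Big(\frac{a^2}s-\frac{a'^2}{s-1}\Big)\Big\}\,ds .
\end{align*}
The supremum of $a^2/s-a'^2/(s-1)$ over $s>1$ is $(a-a')_+^2$, and the integral is finite at $\tau=1$. By Laplace's principle, $\tau^2\log\bar w\to(a-a')_+^2/2$ as $\tau\to0$. The convergence is locally uniform because the integral is monotone in $a$ and in $a'$. Combining this with \eqref{e:super} and \eqref{e:persist} gives
\begin{equation}\label{e:gain1}
\tau^2\log E_\tau(w_\tau;\xi>1)\to\tfrac12\{a_0-g_0(1)\}_+^2 .
\end{equation}

Now $\min_r\Psi(r,e)=(15v/8)(e/\En_0)^{1/5}$. In Lemma \ref{l:exclude}, take $K$ larger than this minimum for both $e=\En_0$ and $e=\En_1$, and take $M$ large enough to include both minimizers. Integrate over $\tau$, using Lemma \ref{l:marg} with \eqref{e:gain1} on $\{\xi>1\}$ and with \eqref{e:gain} on $\{\xi\le1\}$. The prior odds are constant, so
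$$
h\log B_{12}\to-\frac{15v}8\big\{(\En_1/\En_0)^{1/5}-1\big\}
$$
in probability. Substituting $h$ from \eqref{e:const} gives the stated limit. It is negative because $\{a_0-g_0(1)\}_+^2<a_0^2/\xi_0$. \qed

\end{document}
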